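# Among Interleavers with Few Short Cycles, the Random Interleaver Asymptotically Minimizes the Conditional Entropy of a Turbo Code

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The interleaver of a turbo code is designed in practice, but is usually assumed to be random in theory. We show that no design with few short cycles leaves asymptotically less uncertainty about the information word than the random one. For two fixed convolutional encoders and any binary-input memoryless symmetric channel, the conditional entropy per bit converges for the random interleaver, and its limit is a lower bound along every sequence of interleavers with few short cycles. The same holds for fixed, cyclically symmetric block constituents, which may be nonlinear. There the bound is the extreme value of the cost function of turbo decoding over all fixed points of density evolution. Neither uniqueness of the fixed point nor convexity is assumed. For convolutional turbo codes on the binary symmetric channel, it follows that the random interleaver attains the best bit-error threshold in this class. The proof uses the stability of turbo decoding to transform the given code, by local operations, into one without loops.

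**Key words:** turbo code; interleaver; MPM decoding; Bethe approximation; stability.

## 1. Introduction

A turbo code [1] joins two simple codes through an interleaver. Ikeda, Tanaka, and Amari [2] showed that the stationary points of its iterative decoder are critical points of a cost function. They also gave a stability condition and estimated, by perturbation, the distance from MPM (maximum posterior marginal) decoding. Their analysis concerns one fixed code, and it leaves open what the value of the cost function at a stable point says about that code. This is tied to a basic design question: can a well-chosen interleaver tolerate more noise under MPM decoding than a random one?

Most results on optimal decoding concern random ensembles. Turbo codes were studied by statistical mechanics in [4]. Montanari [5] bounded the ensemble-averaged conditional entropy of low-density codes by the Bethe approximation, under a convexity condition. Exact formulas for random factor graphs are proved under related conditions in [6, 7], and [8] describes the difficulty of selecting the right fixed point without convexity. These arguments rewire the graph at random, so they do not exclude exceptional graphs that perform better.

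For an individual graph, the closest result is the generalized area theorem [9]. Its lower bound on the entropy is local, and so applies to single codes of large girth. However, it uses only the fixed point that the iterative decoder reaches, and the Maxwell construction predicts a larger entropy in some cases with several transitions. Dembo, Montanari, and Sun [10] treat general locally tree-like graphs under uniqueness or monotonicity assumptions.

In this paper we prove that *every* fixed point of density evolution [3] gives an asymptotic lower bound on the conditional entropy for *every* sequence of interleavers with few short cycles (Theorem 1). The constituents are fixed and cyclically symmetric. The fixed point need not be reachable by the decoder, and it need not describe the posterior distribution of the given code. The random interleaver attains the best of these bounds (Theorem 2), and the comparison carries over to convolutional turbo codes on symmetric channels (Theorem 3).

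The proof of Theorem 1 replaces the outputs of one constituent, a small fraction at a time, by artificial observations of single bits. The entropy accounting is of the bits-back type [11]. The main difficulty is to generate these observations locally from fresh randomness. Resampling the information word will not do, since local sequential sampling can fail when long-range correlations persist [15]. We use instead a diffusion of the stochastic localization type [12]. Nam, Sly, and Zhang [13] used such a diffusion to generate the Ising model on a tree from independent variables, and the sharp threshold for that problem is given in [14]. We prove the version needed here, which has random interactions. The upper bound in Theorem 2 follows the standard cavity method [6, 16, 17].

## 2. Turbo Codes and Their Cost Function

### 2.1. Turbo codes

We begin with block constituents and treat convolutional codes in Section 5.2. Let $x$ be uniform on $\{-1,+1\}^N$. For $r=1,2$, the $N$ bits are divided into cyclically ordered blocks of type $r$ and fixed length $\ell_r\ge2$. The *interleaver* is the bipartite multigraph $G$ whose nodes are the blocks and whose edges are the bits. In the *random interleaver*, the two divisions are uniform and independent.

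Each block $v$ is encoded and transmitted independently. We identify its output with its likelihood function $\psi_v(x_v)$, normalized to have average 1 over $x_v$. An encoder and its channel are then described by a probability measure $P_r$ on such functions, with $\int\psi(x)P_r(d\psi)=1$ for every input $x$. Given the input $x$, the output has law $\psi(x)P_r(d\psi)$. Systematic bits are included in $P_1$.

We assume throughout that each $P_r$ is invariant under cyclic shifts of the block. Any constituent acquires this property if each block is read from a random starting point known to the receiver. We call $P=(P_1,P_2)$ *soft* if $\psi$ is almost surely bounded below by a positive constant.

Let $D[\cdot\,;\cdot]$ denote the Kullback–Leibler divergence. The divergence from the joint law of the outputs to the product of their marginals is
$$F(G)=E\ln\Big(2^{-N}\sum_{x'}\prod_v\psi_v(x'_v)\Big).$$
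If $I_r$ is the mutual information of one block of type $r$, Bayes' rule gives the conditional entropy of $x$ as
$$H(G)=Nh_0+F(G),\qquad h_0=\ln2-I_1/\ell_1-I_2/\ell_2 .$$

**[Definition 1]** A sequence of graphs of bounded degree has *few short cycles* if, for every $L$, the fraction of edges on cycles of length at most $L$ tends to zero. A double edge counts as a cycle.

For the random interleaver, the expected number of such cycles is bounded.

### 2.2. Density evolution and the cost function

A *density* is a probability measure $b$ on $[-1,1]$ with mean zero. A *message* with density $b$ about a bit $x_i$ is a variable $m$ with conditional law $(1+x_im)b(dm)$. Thus $m=E[x_i\mid m]$ is an expectation parameter.

Write $\langle\cdot\rangle_m$ for the average under the factorizable distribution with means $m=(m_1,\dots,m_\ell)$. The turbo decoder updates the message leaving a block at its first position to
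$$m'=\langle x_1\psi\rangle_{(0,m_2,\dots,m_\ell)}\big/\langle\psi\rangle_{(0,m_2,\dots,m_\ell)},$$
and similarly at the other positions. Hence
$$\langle\psi\rangle_m=\langle\psi\rangle_{(0,m_2,\dots,m_\ell)}\,(1+m_1m').\tag{1}$$
Let $T_ra$ be the density of $m'$ when a block of type $r$ receives independent messages with density $a$. Define
$$\Psi_r(a)=\iint\langle\psi\rangle_m\ln\langle\psi\rangle_m\,dP_r\,da^{\otimes\ell_r},\qquad J(a,b)=\iint(1+mm')\ln(1+mm')\,a(dm)\,b(dm').$$
The first is the expectation of $\ln\langle\psi\rangle_m$ under the actual joint law. The second is the mutual information of two conditionally independent messages about one bit. Put
$$\Phi(b_1,b_2)=\frac{\Psi_1(b_2)}{\ell_1}+\frac{\Psi_2(b_1)}{\ell_2}-J(b_1,b_2).$$
Up to an additive constant, this is the average of $-\mathcal F/N$ over such messages, where $\mathcal F=\varphi_0-\varphi_1-\varphi_2$ is the cost function of [2].

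**[Definition 2]** A pair $b=(b_1,b_2)$ is *stationary* if $b_1=T_1b_2$ and $b_2=T_2b_1$. The maximum of $\Phi$ over stationary pairs is denoted by $\Phi^*$.

Write $a\preceq a'$ if a message with density $a$ can be obtained by randomly processing one with density $a'$. This is the convex order, so monotone sequences converge weakly. By data processing, the output density of a block is monotone in each input and in the channel. The maps $T_r$, $\Psi_r$, $J$ are weakly continuous in the densities and the channel jointly. Iteration from $\delta_0$ therefore gives a stationary pair. By compactness, $\Phi^*$ is attained and is upper semicontinuous in $P$.

### 2.3. The entropy bound

**[Theorem 1]** For any cyclically invariant $P_1,P_2$ and any sequence of interleavers $G_N$ with few short cycles,
$$\liminf_{N\to\infty}H(G_N)/N\ \ge\ h_0+\Phi^*.$$

**[Theorem 2]** For the same constituents and the random interleaver, $H(G)/N$ converges to $h_0+\Phi^*$ in mean and in probability.

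The cycle condition cannot be dropped in this generality. Take $\ell_1=\ell_2=2$. Let a block of type 1 reveal one of its bits, chosen at random, and let a block of type 2 reveal the product of its bits. Then $H(G)/N=(\ln2)/8$ if $G$ has no double edges, but $H(G)=0$ if the two divisions coincide.

The theorems also cover regular low-density parity-check codes on symmetric channels. Take $G$ to be the Tanner graph. Let type 1 reveal all pairwise products and a noisy copy of one bit, and let type 2 reveal the parity. Given the noiseless outputs, $x$ is uniform on a coset of the code, so $H(G)$ is the conditional entropy of the codeword.

## 3. Properties of Stationary Pairs

### 3.1. Monotonicity of the cost function

The following type of argument is familiar from work on threshold saturation [18].

**[Lemma 1]** Let $b$ be stationary for $P$, and let $P'$ be obtained by degrading both channels or by upgrading both. Density evolution for $P'$, started from $b_2$, converges monotonically to a stationary pair $b'$, and
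$$\Phi'(b')\ge\Phi'(T_1'b_2,b_2).$$
The right-hand side tends to $\Phi(b)$ as $P'\to P$.

(Proof) If $a\preceq a'$, then $J(c,a')-J(c,a)$ is the mutual information between the messages with densities $c$ and $a'$, given the degraded message. It is therefore increasing in $c$.

Let $a,a'$ be comparable, in either order, and change the inputs of a block from $a$ to $a'$ one at a time. By Eq. (1), each change adds $J(c,a')-J(c,a)$ to $E\ln\langle\psi\rangle_m$, for some $c$ between $T_ra$ and $T_ra'$. Consequently
$$\big(\Psi_r(a')-\Psi_r(a)\big)/\ell_r\ \ge\ J(T_ra,a')-J(T_ra,a).\tag{2}$$
The iterates for $P'$ are monotone, and their limit is stationary by continuity. Applied to $P'$, inequality (2) says that updating one density does not decrease $\Phi'$ when the other has just been updated. This holds at every step after $(T_1'b_2,b_2)$. ∎

### 3.2. Stability

Let $\mathbb T$ be the infinite tree with nodes of alternating types, degrees $\ell_1,\ell_2$, and cyclic orders. A *branch* consists of a root edge $e$, one of its endpoints, and everything beyond that endpoint. An edge has *depth* $k$ if $k$ nodes separate it from $e$.

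Fix soft channels and a stationary pair $b$. A branch of *height* $k$ keeps the edges of depth at most $k$ and the nodes between them. Each edge of depth $k$ receives an independent message with density $b_r$, where $r$ is the type of the node cut off there. The *root message* $E[x_e\mid\text{data}]$ then has density $b_1$ or $b_2$. For $j$ of depth $k$, put
$$\iota_j=\tfrac12\big|E[x_e\mid\text{data},x_j=1]-E[x_e\mid\text{data},x_j=-1]\big|.$$
This quantity is unaffected by the message at $j$, or by any observation of $x_j$ alone. Let $\chi_k$ be the larger value of $\sum_jE\iota_j^2$ over the two types of branch.

**[Definition 3]** The pair $b$ is *stable* if $\chi_k\to0$.

Up to bounded factors, $\iota_j$ is the magnitude of the derivative of the root message with respect to the message at $j$. Definition 3 is thus a mean-square form of the stability condition in Theorem 4 of [2].

Messages leaving a soft node are bounded away from $\pm1$. When only the information on $x_j$ varies, the root message is affine in $E[x_j\mid\text{data}]$ with slope $\pm\iota_j$. Softness therefore gives two properties.

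* (S1) Changing the message at $j$ by $d$ changes the root message by at most $C\iota_j|d|$, with $C$ independent of $k$.
* (S2) Each $\iota_j$ is Lipschitz in the boundary messages, with a constant depending on $k$.

**[Lemma 2]** For every $P$ and $\varepsilon>0$, there are soft channels $P'$ and a stable stationary pair $b'$ for them such that $\Phi'(b')\ge\Phi^*-\varepsilon$ and $|F'(G)-F(G)|\le\varepsilon N$ for every $G$.

(Proof) We make two modifications. First, with a small probability $\delta$, replace each output by an independent sample from $P_r$. The likelihood becomes $(1-\delta)\psi+\delta$, which is soft. Second, let each block of type 1 also observe each of its bits, independently with probability $\lambda$, through a binary symmetric channel with error rate $1/4$.

Given the list of affected blocks and their bits, the old and new systems are equally informative. The entropy of these data is at most $N$ times a quantity that vanishes as $\delta,\lambda\to0$. Since $h_0$ is continuous, the assertion on $F$ follows.

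Apply Lemma 1 to each modification in turn, starting from a maximizer of $\Phi$. We obtain stationary pairs $b^\lambda$, increasing in $\lambda$, whose value is at least $\Phi^*-\varepsilon$ for small $\delta$ and $\lambda$. The second moments $q_r(\lambda)$ of $b_r^\lambda$ are monotone. We may thus choose $\lambda$ at which both have finite derivatives.

Let $q_{r,n}(\lambda')$ be the second moment of the root message for height $n$, channel parameter $\lambda'$, and boundary densities $b^\lambda$. For $\lambda'\ge\lambda$ we have $q_{r,n}(\lambda')\le q_r(\lambda')$, with equality at $\lambda$. Hence $q_{r,n}'(\lambda)\le q_r'(\lambda)$.

The function $q_{r,n}$ is affine in the observation probability of each bit. Its derivative is therefore the sum over $j$ of the mean-square change of the root message caused by adding the observation of $x_j$. By softness, this observation changes $E[x_j\mid\text{data}]$ with conditional variance at least some $c>0$. Each $j$ of depth $1,\dots,n-1$ thus contributes at least $cE\iota_j^2$. Letting $n\to\infty$ gives $c\sum_{k\ge1}\chi_k\le q_1'(\lambda)+q_2'(\lambda)<\infty$. ∎

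## 4. The Lower Bound for an Individual Interleaver

By Lemma 2, it suffices to prove $\liminf F(G_N)/N\ge\Phi(b)$ for soft channels and a stable pair $b$. We fix these and work on $\mathbb T$, with independent uniform bits on the edges.

### 4.1. A path to a code without loops

Let $g$ be a monotone function carrying the standard Gaussian law $\gamma$ to $b_1$. It is bounded away from $\pm1$. Give each edge an additional observation $z_e$ with conditional law $(1+x_eg(z))\gamma(dz)$, so that $g(z_e)$ is a message with density $b_1$. For a node $v$ of type 1, put
$$\omega_v(x_v)=\prod_{e\ni v}\big(1+x_eg(z_e)\big).$$

Let $S$ be a large integer. Give the nodes of type 1 independent uniform labels $\tau_v\in\{1,\dots,S\}$, and give each edge the label of its endpoint of type 1. At *stage* $t=0,\dots,S$, the observation $\psi^t_v$ is $\omega_v$ if $v$ has type 1 and $\tau_v\le t$, and is $\psi_v$ otherwise. Stage 0 is the original code. At stage $S$ the blocks of type 2 no longer interact.

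**[Lemma 3]** For each $t$ there are messages $\eta^t$ on the directed edges, with densities $b_1,b_2$, that satisfy the update equations of stage $t$. Each is a function of the bits and the stage-$t$ observations in its branch. For all $t,t'$, the updates of stage $t$, started from $\eta^{t'}$, converge to $\eta^t$ in mean square.

(Proof) A replaced node sends the messages $g(z_e)$, so $b$ is stationary at every stage. We have $\iota_j=0$ if the path to $j$ meets a replaced node. Conditionally on the contrary event, $\iota_j$ has its original law. Hence $\sum_jE\iota_j^2\le\chi_k$ at every stage.

By stationarity, the laws of finite subtrees with independent incoming messages are consistent. Kolmogorov's theorem gives a joint law of bits, observations, and messages on $\mathbb T$.

Condition on the bits and observations in a branch of height $k$. The boundary messages are then independent. By (S1) and the Efron–Stein inequality, the root message differs from its conditional mean by at most $C\chi_k$ in mean square. It is therefore the limit of these conditional means, and so is a function of the bits and observations. We use this function to define $\eta^t$ on our original probability space.

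The boundary messages $\eta^{t'}$ have the same conditional law as $\eta^t$. The root message computed from them is thus within $C\chi_k$, in mean square, of the same conditional mean. ∎

The conditional law of the bits in a finite subtree, given $(\tau,\psi^t,\eta^t)$, is proportional to
$$\prod_v\psi^t_v(x_v)\prod_j(1+x_j\eta^t_j),\tag{3}$$
where $v$ runs over its nodes and $\eta_j^t$ over its incoming messages. Indeed, this holds given the labels, observations, and incoming messages of any larger finite subtree. Those $\sigma$-fields increase to $\sigma(\tau,\psi^t,\eta^t)$.

### 4.2. Decay of correlations

Fix $t\ge1$, and call the nodes and edges with label $t$ *active*. For active $e$, regard $z_e$ as the endpoint of a path $Z_e(s)$, $0\le s\le1$. Given $x$, these paths are independent, with densities $1+x_eg(Z_e(1))$ relative to Wiener measure. The likelihood of a path up to time $s$ is
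$$1+x_eg_s(Z_e(s)),\qquad g_s(z)=\int g\big(z+\sqrt{1-s}\,w\big)\gamma(dw).$$

An *enriched branch* is a branch of finite height at stage $t-1$, with boundary messages $\eta^{t-1}$, in which the paths belonging to its active nodes are also observed up to time $s$. For its root $e$ and any of its edges $j$, put
$$\theta_{ej}=\tfrac12\big|E[x_j\mid\text{data},x_e=1]-E[x_j\mid\text{data},x_e=-1]\big|.$$
By the Markov property, $\theta_{ej}=\theta_{ei}\theta_{ij}$ when $i$ lies between $e$ and $j$. Here $\theta_{ij}$ depends only on the subbranch rooted at $i$.

**[Lemma 4]** There is $\rho>1$ such that the following hold for all large $S$, uniformly in $t$, $s$, and the height.

(i) The root message of an enriched branch differs from the corresponding $\eta^{t-1}$ by $O(1/S)$ in mean square.

(ii) For $W_e=\sum_j\rho^{\,\mathrm{depth}(j)}\theta_{ej}^2$ and every fixed $\beta>0$, the expectation $E\exp(\beta W_e)$ is bounded.

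(Proof) Choose $k$ large, so that $\chi_k$ is small. Let $\Delta$ bound the numbers of nodes and edges in a branch of height $k$. If $f_j\ge0$ is a function of the subbranch rooted at an edge $j$ of depth $k$, then $f_j$ and $\iota_j$ are independent given $x_j$. Hence
$$E[\iota_j^2f_j]\le2\,E\iota_j^2\;Ef_j.\tag{4}$$

(i) Let $d_n$ be the mean square in question for height $n$, maximized over the two types. For $n<k$, the difference vanishes unless a node is active, so $d_n\le4\Delta/S$.

For $n\ge k$, reveal the paths in the subbranches at depth $k$ one subbranch at a time, and then reveal the remaining paths. The successive root messages form a martingale, so their increments are orthogonal. From (S1), (S2), and Eq. (4),
$$d_n\le C\big(\chi_k+C_k\sqrt{d_{n-k}}\big)\,d_{n-k}+4\Delta/S .$$
If $C\chi_k\le1/4$ and $S$ is large, induction gives $d_n\le8\Delta/S$. By (S2) again, the sum $\sum_jE\iota_j^2$ over depth $k$ in an enriched branch is at most $\tilde\chi=\chi_k+C_k'S^{-1/2}$.

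(ii) Softness gives $\theta_{ej}\le(1-c)^k$ at depth $k$, for some $c>0$. It also gives
$$\theta_{ej}=\iota_j\,\mathrm{Var}(x_j\mid\text{data})/\mathrm{Var}(x_e\mid\text{data})\le C\iota_j .$$
With $\rho=2^{1/k}$ and $k$ large, we obtain
$$W_e\le2\Delta+\sum_{\mathrm{depth}(j)=k}c_jW_j,\qquad c_j=2\theta_{ej}^2\le\min\big(\tfrac12,\,C\iota_j^2\big).\tag{5}$$
The variables $f_j=\exp(\beta W_j)-1$ are independent, and $\exp(\beta c_jW_j)\le1+c_jf_j$ by convexity. Suppose that $Ef_j\le u=2^{-\Delta-2}$. Expand the product over $j$, using Eq. (4) for the linear terms and $c_j\le1$ for the others:
$$E\exp(\beta W_e)\le e^{2\beta\Delta}\big(1+2C\tilde\chi u+2^\Delta u^2\big).$$
If $2C\tilde\chi\le1/2$ and $\beta$ is small, this is at most $1+u$. Induction on the height proves (ii) for this $\beta$. Finally, Eq. (5) gives
$$E\exp(2\beta W_e)\le e^{4\beta\Delta}\prod_jE\exp(\beta W_j),$$
so $\beta$ can be doubled repeatedly. ∎

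### 4.3. Generating the new observations without the information word

Let $\mathcal E=\sigma(\tau,\psi^{t-1},\eta^{t-1})$, and let $\mathcal G_s$ be generated by $\mathcal E$ and the active paths up to time $s$. Given $x$, the path $Z_e$ has drift
$$u_e(s)=\partial_z\ln\big(1+x_eg_s(z)\big)\big|_{z=Z_e(s)}.$$
Define
$$U_e(s)=E[u_e(s)\mid\mathcal G_s],\qquad B_e(s)=Z_e(s)-\int_0^sU_e(s')\,ds'.$$
By Lévy's characterization, the innovations $B_e$ are independent standard Brownian motions given $\mathcal E$. We shall show that they determine the paths. Three standard facts on Wiener space are used [20, 21].

* (W1) If the law of finitely many paths has a density $L$ relative to Wiener measure, bounded above and away from zero, then $E\ln L$ is half the expected integral of the squared drift.
* (W2) Let $\nabla f$ be the Malliavin derivative of $f$. Averaging $f$ over some of the Brownian motions changes it, in mean square, by at most the expected squared norm of the corresponding part of $\nabla f$.
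* (W3) The Ornstein–Uhlenbeck semigroup satisfies $E(f-O_\delta f)^2\le\delta E\|\nabla f\|^2$. If $|f|\le1$, Mehler's formula shows that $O_\delta f$ is Lipschitz under Cameron–Martin shifts, with a constant depending only on $\delta$.

Put $\Lambda=E\ln\langle\psi_v\omega_v\rangle_m$, where $v$ has type 1 and $m$ consists of independent messages with density $b_2$ about its bits.

**[Lemma 5]** Let $S$ be large.

(i) For every $s$, each $Z_e(s)$ is almost surely a function of $\mathcal E$ and the innovations up to time $s$.

(ii) Conditionally on $v$ being active,
$$\frac12\sum_{e\ni v}E\int_0^1U_e^2\,ds\le\Lambda-\Psi_1(b_2)+O(S^{-1/2}).$$

(Proof) Condition on $v$ being active. Give its edges *level* 0, the next edges outward level 1, and so on. Let $A_n$ be the subtree consisting of the edges of level at most $n$ and the nodes between them. Each edge of $A_n$ is the root of an enriched branch pointing away from $v$.

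Define $U^n$ and $B^n$ as above, but using only the paths of active nodes in $A_n$. For $s\le s_1<1$, the first two derivatives of $g_s$ are bounded. Martingale convergence gives, for every active edge $i$,
$$E\int_0^{s_1}(U_i^n-U_i)^2\,ds\to0.\tag{6}$$

(i) Fix $s_1<1$ and $e\ni v$. The paths in $A_n$ solve the finite system $dZ=U^n\,ds+dB^n$, where
$$U_i^n=\partial_{z_i}\ln E\Big[\prod_j\big(1+x_jg_s(z_j)\big)\,\Big|\,\mathcal E\Big]\quad\text{at }z=Z(s).$$
The drift is Lipschitz in $z$, so $Z_e(s_1)$ is a function of $\mathcal E$ and $B^n$. Its Jacobian $\Gamma(s)$ is symmetric and satisfies
$$|\Gamma_{ij}|\le C\big(\delta_{ij}+|\mathrm{Cov}(x_i,x_j)|\big).$$
The covariance is taken under the current posterior, which is a Markov field on $A_n$ by Eq. (3). Constants in this part may depend on $s_1$, but not on $n$.

We first bound $\Gamma$. Write $a\sim a'$ if the edges $a,a'$ are equal, or have the same level and leave the same node. Set $\theta_{ai}=0$ unless $i$ lies in the branch of $a$. The Markov property gives
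$$|\mathrm{Cov}(x_i,x_j)|\le\sum_{a\sim a'}\theta_{ai}\theta_{a'j}.$$
For $\epsilon>0$ put $K(s)=\max_{a}\big(W_a-\epsilon\,\mathrm{level}(a)\big)\ge1$. With $\ell=\max(\ell_1,\ell_2)$,
$$Ee^{\beta K(s)}\le\sum_{q\ge0}\ell^{q+1}e^{-\beta\epsilon q}\,\sup_aEe^{\beta W_a}.$$
By Lemma 4, this is bounded uniformly in $n$ and $s$ for every large $\beta$.

Consider the matrix $(\theta_{ai})$ with $a$ at level $q$ and $i$ at level $p\ge q$. Its rows have disjoint supports, so its squared operator norm is at most $(K+\epsilon q)\rho^{-(p-q)}$. The matrix of the relation $\sim$ has norm at most $\ell$. Summing over $q\le\min(p,p')$, we find that the block of $\Gamma$ between levels $p$ and $p'$ has norm at most
$$C\big(K+\epsilon\min(p,p')\big)\rho^{-|p-p'|/2},\tag{7}$$
with $C$ independent of $\epsilon$.

The Malliavin derivative of $Z_e(s_1)$ with respect to $B^n$ at time $s$ is the vector $y(s)=\partial Z_e(s_1)/\partial Z(s)$. It solves $dy/ds=-\Gamma y$, and $y(s_1)$ is the unit vector at $e$. Let $y_p$ be its Euclidean norm on level $p$, and put
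$$\alpha=\tfrac18\ln\rho,\qquad Y(s)=\sum_pe^{\alpha(1+s)p}\,y_p(s).$$
By Eq. (7), there is $C_1$, independent of $\epsilon$, such that for almost every $s$
$$-\frac{dY}{ds}\le\sum_p\big(C_1K+C_1\epsilon p-\alpha p\big)e^{\alpha(1+s)p}\,y_p .$$
Choose $\epsilon=\alpha/C_1$. Then $Y(s)\le\exp\big(C_1\int_0^{s_1}K\big)$, and Jensen's inequality gives
$$E\,y_p(s)^2\le Ce^{-2\alpha p}\tag{8}$$
uniformly in $n$ and $s\le s_1$.

Now regard $f=\tanh Z_e(s_1)$ as a function of $\mathcal E$ and $B^n$. With $\mathcal E$ fixed, average over the Brownian motions beyond level $p$ and apply $O_\delta$. Call the result $f_n$. By (W2), (W3), and Eq. (8),
$$E\big(f-f_n(\mathcal E,B^n)\big)^2\le C(e^{-2\alpha p}+\delta).$$
On the finitely many edges of level at most $p$, the difference $B^n-B$ tends to zero in Cameron–Martin norm by Eq. (6). By (W3), we may therefore replace $B^n$ by $B$ in this inequality, with an error that vanishes as $n\to\infty$. Letting $p\to\infty$ and $\delta\to0$ shows that $f$ is a limit of functions of $\mathcal E$ and $B|_{[0,s_1]}$. The case $s_1=1$ follows by continuity of the paths.

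(ii) Condition on $\mathcal E$ and the complete paths of the other active nodes in $A_n$. The paths at $v$ then have density $\langle\psi_v\omega_v\rangle_m/\langle\psi_v\rangle_m$ relative to Wiener measure, where $m$ consists of the enriched root messages at $s=1$. The drift $U^n$ at $v$ is a conditional expectation of the drift of this law. By Jensen's inequality and (W1),
$$\frac12\sum_{e\ni v}E\int_0^1(U_e^n)^2ds\le E\ln\langle\psi_v\omega_v\rangle_m-E\ln\langle\psi_v\rangle_m .$$
Both logarithms are Lipschitz in $m$. By Lemma 4(i), replacing $m$ by the incoming messages $\eta^{t-1}$ costs $O(S^{-1/2})$ and gives $\Lambda-\Psi_1(b_2)$. Now use Eq. (6) and let $s_1\to1$. ∎

### 4.4. Return to the finite graph

We combine the stages on $\mathbb T$. The inputs are $x$, the original outputs $\psi$, the labels $\tau$, and a fresh Brownian motion $B_e$ on each edge.

**[Decoupling Procedure]**

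1. Compute $\eta^0$ from $(x,\psi)$ by Lemma 3, and set $t=1$.
2. Generate the paths with label $t$ from $(\tau,\psi^{t-1},\eta^{t-1})$ and the Brownian motions with label $t$, using the functions in Lemma 5(i).
3. Form $\psi^t$. Let $\eta^t$ be the limit of the updates of stage $t$, started from $\eta^{t-1}$.
4. If $t<S$, increase $t$ by 1 and return to step 2.

By induction, the variables in each single pass through steps 2 and 3 have the same joint law as in Sections 4.1 to 4.3. We do not need one information word to underlie all the passes. The procedure has two properties.

* (A) We have $z_e=B_e(1)+\int_0^1U_e\,ds$, and $U$ is adapted to the inputs when the passes are run one after another.
* (B) The messages $\eta^t$ are functions of the data $\mathcal D_t$ consisting of $\tau$, all $z_e$, the outputs of type 2, and the outputs $\psi_v$ with $\tau_v>t$.

Property (B) holds for $t=S$, because the messages from type 1 are then $g(z_e)$ and those from type 2 follow by one update. It passes from $t$ to $t-1$ because, by Lemma 3, $\eta^{t-1}$ is a function of $\psi^{t-1}$ and $\eta^t$.

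(Proof of Theorem 1) The automorphisms of $\mathbb T$ preserving types and cyclic orders act simply transitively on the edges. All the joint laws above are invariant, so the procedure commutes with these automorphisms almost surely. A local rule specified at one edge therefore defines a rule at every edge of $\mathbb T$, and at every edge of $G_N$ with a sufficiently large tree neighborhood.

By (B), we can approximate $\eta^t$ in mean by a continuous $[-1,1]$-valued function $\hat\eta^t$ of finitely many coordinates of $\mathcal D_t$. By (A), we can approximate $U_e$, in mean square integrated over time, by a bounded adapted process $\hat U_e$ that is piecewise constant and depends only on nearby inputs.

Use these rules on $G_N$, with the value 0 wherever the required neighborhood is not a tree. Put $\hat z_e=B_e(1)+\int_0^1\hat U_e\,ds$. Let $Q$ be the law of $(\tau,\psi,\hat z)$. Let $Q_0$ be the product of the law of $\tau$, the measures $P_r$ on the nodes, and $\gamma$ on the edges. We bound $D[Q;Q_0]$ from both sides.

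Given all past inputs, an increment with drift $\hat U$ over a time interval of length $h$ has divergence $|\hat U|^2h/2$ from a Brownian increment. The chain rule and convexity of the divergence give
$$D[Q;Q_0]\le F(G_N)+\frac12\sum_eE\int_0^1\hat U_e^2\,ds.\tag{9}$$

For the lower bound, define a function of $(\tau,\psi,z)$ by
$$R=\prod_{w\text{ of type }2}\langle\psi_w\rangle_{g(z)}\prod_{v\text{ of type }1}\frac{\langle\psi_v\omega_v\rangle_{\hat\eta_v}}{\langle\omega_v\rangle_{\hat\eta_v}},$$
where $\hat\eta_v$ consists of the approximate messages entering $v$ at stage $\tau_v$. Each factor integrates to 1 in its own output. The factor of $v$ involves other outputs of type 1 only if their labels exceed $\tau_v$. Integrating out type 1 in increasing order of label, and then type 2, gives $\int R\,dQ_0=1$. Therefore
$$D[Q;Q_0]\ge E_Q\ln R.\tag{10}$$

The sum in Eq. (9) and the function $\ln R$ consist of bounded local terms. Since $G_N$ has few short cycles, their expectations divided by $N$ converge to the corresponding expectations on $\mathbb T$.

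On $\mathbb T$, let first $\hat U\to U$ and then $\hat\eta\to\eta$. We have $g(\hat z_e)\to g(z_e)$ in probability, since $g$ is monotone and $z_e$ has no atoms. The expected logarithm of a factor of type 2 tends to $\Psi_2(b_1)$. That of a factor of type 1 tends to $\Lambda-\ell_1J(b_1,b_2)$. Each of these limits involves only the law of a single pass.

Combining Eqs. (9) and (10) with Lemma 5(ii), we obtain
$$\liminf_N\frac{F(G_N)}N\ge\frac{\Psi_2(b_1)}{\ell_2}+\frac{\Lambda-\ell_1J(b_1,b_2)}{\ell_1}-\frac{\Lambda-\Psi_1(b_2)}{\ell_1}-O(S^{-1/2}).$$
The right-hand side is $\Phi(b)-O(S^{-1/2})$. Let $S\to\infty$ and apply Lemma 2. ∎

## 5. Optimality of the Random Interleaver

### 5.1. Attainment of the bound

(Proof of Theorem 2) Theorem 1 gives the lower bound in probability. It is therefore enough to prove $\limsup EF(G)/N\le\Phi^*$. By the first modification in Lemma 2 and upper semicontinuity of $\Phi^*$, we may assume that $P$ is soft.

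Fix $0<\sigma<1$. Let $P^\sigma$ erase each output with probability $1-\sigma$, so that $T_r^\sigma a=\sigma T_ra+(1-\sigma)\delta_0$ and $\Psi_r^\sigma=\sigma\Psi_r$. We use the integral formulas for $T_r,\Psi_r,J$ also for measures with nonzero mean.

Consider $n$ bits with $M_r$ disjoint blocks of type $r$, placed uniformly and independently for the two types. Also reveal each bit with a known probability $\lambda$, drawn uniformly from $[0,N^{-1/2}]$, and count the revealed bits as outputs. Let $F_n$ be the mean of $F$ when $M_r$ is $\sigma n/\ell_r$, rounded at random without bias. An added output increases $F$ by its mutual information with the others, which is bounded. Hence
$$EF(G)\le F_N+O\big((1-\sigma)N\big).$$
Below, error terms are in mean and are uniform over $\varepsilon N\le n\le N$.

We first recall the pinning argument [17]. The derivative with respect to $\lambda$ of $\sum_iH(x_i\mid\text{block outputs, revealed bits other than }i)$ is
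$$-\sum_{i\ne j}I(x_i;x_j\mid\text{block outputs, revealed bits other than }i,j).$$
Integration over $\lambda$ and Pinsker's inequality show that the posterior covariance matrix $V$ satisfies $E\sum_{i,j}V_{ij}^2=O(N^{3/2})$. Thus, uniformly over $|f|\le1$,
$$\sum_i\mathrm{Cov}(f,x_i)^2\le\|V\|=o(n).$$
This has two consequences.

* (a) Adding a bounded number of soft outputs changes the posterior means by $o(1)$ on average.
* (b) A bounded number of bits, drawn at random from sets of size proportional to $n$, are asymptotically independent under the posterior. This follows by induction, taking for $f$ a product of such bits.

Take as a base system the one with $M_r=\lfloor\sigma n/\ell_r\rfloor-1$. Let $a_r$ be the empirical distribution of the posterior means of the bits lying in no block of type $r$. There are at least $(1-\sigma)n$ such bits, and they are chosen independently of $x$. The mean of $a_r$ is therefore $o(1)$.

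We claim that $a_1-T_2^\sigma a_2\to0$ weakly in probability. Choose two random bits $i,j$ outside the blocks of type 1. Delete them and two blocks of type 2, including any that contain them. Up to an event of vanishing probability, what remains is a uniformly placed smaller system.

Each of $i,j$ belonged to a block of type 2 with probability $\sigma+o(1)$, asymptotically independently. By (a) and (b), given the smaller system, their posterior means $m_i,m_j$ in the base system are asymptotically independent with law $T_2^\sigma a_2$. For a Lipschitz function $\phi$ and $c=\int\phi\,dT_2^\sigma a_2$, it follows that
$$o(1)=E\big(\phi(m_i)-c\big)\big(\phi(m_j)-c\big)=E\Big(\int\phi\,da_1-c\Big)^2+o(1).$$
This proves the claim. Similarly $a_2-T_1^\sigma a_1\to0$.

The systems defining $F_n$ and $F_{n+1}$ are obtained from the base system by adding a bounded number of blocks and, in the second case, one bit. By (b), each added block of type $r$ on old bits contributes $\Psi_r(a_r)+o(1)$. The expected number of these blocks is larger in the second system by $\sigma/\ell_r-\sigma+o(1)$. By Eq. (1), the blocks containing the new bit contribute
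$$\sum_r\big[\sigma\Psi_r(a_r)-J(a_r,T_r^\sigma a_r)\big]+J(T_1^\sigma a_1,T_2^\sigma a_2)+o(1).$$
Consequently
$$F_{n+1}-F_n=E\Big\{\sum_r\Big[\frac{\Psi_r^\sigma(a_r)}{\ell_r}-J(a_r,T_r^\sigma a_r)\Big]+J(T_1^\sigma a_1,T_2^\sigma a_2)\Big\}+o(1).$$

Every limit in law of $(a_2,a_1)$ is concentrated on stationary pairs for $P^\sigma$. On those pairs the expression in braces equals $\Phi$ for $P^\sigma$. Hence $F_{n+1}-F_n\le\Phi^*(P^\sigma)+o(1)$. Sum over $n$, using $F_{\lceil\varepsilon N\rceil}=O(\varepsilon N)$. Then let $\varepsilon\to0$ and $\sigma\to1$, and use upper semicontinuity. ∎

### 5.2. Convolutional codes and MPM decoding

Consider two binary linear time-invariant encoders. Each has one input per step and at most $\nu$ memory cells, and starts in the zero state. The first reads $x_1,\dots,x_N$, and the second reads $x_{\pi(1)},\dots,x_{\pi(N)}$. The information and parity bits pass through a binary-input memoryless symmetric channel. Let $H_\pi$ be the conditional entropy of $x$. The *graph of $\pi$* has vertices $1,\dots,N$ and edges $\{i,i+1\}$ and $\{\pi(i),\pi(i+1)\}$.

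**[Theorem 3]** For fixed encoders and a fixed channel as above, there is a number $h^*$ with the following properties.

(i) For uniformly random $\pi$, $H_\pi/N\to h^*$ in mean and in probability.

(ii) If the graphs of $\pi_N$ have few short cycles, then $\liminf H_{\pi_N}/N\ge h^*$.

(iii) On the binary symmetric channel with error rate $f\le1/2$, put $f^*=\sup\{f:h^*(f)=0\}$. For $f<f^*$, the mean bit error rate of MPM decoding with a random interleaver tends to zero. For $f>f^*$, the bit error rate of every decoder has a positive lower limit along every sequence as in (ii).

(Proof) Fix $\ell\ge2$, and suppose first that it divides $N$. Cut both input sequences into blocks of length $\ell$. Encode each block separately from the zero state, reading it cyclically from a random known starting point. This defines cyclically invariant constituents. Let $h_\ell$ be their value of $h_0+\Phi^*$.

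The starting point cuts a block into at most two segments. Reveal the final state that each segment would produce from the zero state. These data comprise at most $4\nu N/\ell$ bits. By linearity, they determine the state at the start of every segment, both in the original code and in the block code. A known state changes the parity bits by known signs, which is immaterial on a symmetric channel. The two codes are then equally informative, so their conditional entropies differ by at most $(4\nu N/\ell)\ln2$.

A cycle of length $L$ in the block graph gives a closed trail of length at most $L\ell$ through the same bits in the graph of $\pi$. Thus the block graphs inherit the property of having few short cycles. A uniform $\pi$ gives the random interleaver of Section 2.1.

For general $N$, append fewer than $\ell$ bits to both sequences. A padded uniform permutation can be coupled to a uniform one so that they differ in $O(\ell)$ places. These changes affect the entropies by amounts bounded independently of $N$.

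Theorem 2 now shows that every limit point of $EH_\pi/N$ is within $(4\nu/\ell)\ln2$ of $h_\ell$. Hence $h^*=\lim_\ell h_\ell$ exists, and
$$|h^*-h_\ell|\le(4\nu/\ell)\ln2 .$$
Theorems 1 and 2 give (i) and (ii) as $\ell\to\infty$.

For $f>f^*$, assertion (iii) follows from (ii) and Fano's inequality. The case $f=0$ is trivial. For $0<f<f^*$, choose $f'>f$ with $h^*(f')=0$. Let $y$ be the received word at rate $f$, and let $y'$ be its bitwise degradation to rate $f'$. Write $\tilde x_i,\tilde x_i'$ for their systematic components, and $y_{\setminus i}$ for $y$ without $\tilde x_i$. The chain rule, data processing, and Pinsker's inequality give
$$H(x\mid y')\ge I(x;\tilde x\mid y')\ge\sum_iI(x_i;\tilde x_i\mid\tilde x_i',y_{\setminus i})\ge c\sum_iE\,\mathrm{Var}(x_i\mid y),$$
where $c>0$ depends only on $f$ and $f'$. The left-hand side has mean $o(N)$, and the last sum bounds the expected number of MPM errors. ∎

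## 6. Conclusions

For fixed cyclically symmetric constituents, the cost function of turbo decoding gives a converse bound for individual codes. Its value at any stationary pair asymptotically bounds the conditional entropy along every sequence of interleavers with few short cycles, and the random interleaver attains the best such bound. Stability is what links the two. It can always be arranged by a small change of the channel, and it allows the loops to be removed locally at a cost that can be computed.

The results are asymptotic and concern entropy and errors per bit. They leave room for interleaver design to improve the error floor and the performance at a given length. Whether the cycle condition can be removed for convolutional constituents on general symmetric channels is not settled here.
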